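# A SHORT PROOF OF THE ERROR BOUND AND SURE SCREENING FOR HYBRID DENOISING-SCREENING

Claude

*Autonomous unpublished manuscript*

This note proves the main guarantees for the hybrid denoising-screening (HDS) procedure of Wang, Lai, Xu and Li (WLXL below): the error bound in their Theorem 4 and the sure screening property in their Theorem 5. Section S1 compares the argument with earlier ones. Section S2 defines the iteration and states the results. Section S3 gives the proofs.

## S1 The comparison with earlier proofs

WLXL follow the analysis of the truncated EM algorithm by Wang et al. (2014). They construct an auxiliary population iterate, truncated to the support chosen by the sample, and control it by quoting Lemma 5.1 of that paper. They also use a concentration lemma for sample quantiles, a case analysis for the trimmed gradient, and an induction that must maintain the side conditions of the quoted lemma.

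Here all of this is replaced by two short lemmas that use only Hoeffding's inequality. Lemma 1 bounds the effect of thresholding directly, with no auxiliary iterate and no side conditions on the signal size. Lemma 2 uses the fact that the observations retained by the sample threshold and by the population threshold form nested sets. These two lemmas suffice if each iteration draws a fresh sample.

HDS, however, reuses its sample. Lemma 6 of WLXL applies Hoeffding's inequality to summands containing $\beta^{(t)}$, and for $t\ge1$ these are not independent. Lemmas 3 and 4 supply the missing step. We place one Lipschitz function between the sample gradient at $\beta$ and the population gradient at a nearby point. This requires no covering argument and no assumption on the contaminating density, and it preserves the rate.

Several ingredients are known. The population contraction is due to Balakrishnan et al. (2017). Thresholding bounds like the one in Lemma 1 appear in Li et al. (2016) and, with the sharp constant, in Shen and Li (2018). Lemma 3 is a routine localized contraction bound in the style of van de Geer (2008). The hinge function in Lemma 4 comes from the representation of tail means in Rockafellar and Uryasev (2000). The principle that function values control gradients at nearby points is developed for weakly convex losses by Davis and Drusvyatskiy (2022). Inequality (S3.7) is an explicit, local form of that principle for trimmed least squares.

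## S2 The HDS iteration and its guarantees

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where $\|x\|_\infty\le d$ for some $d\ge1$ and
$$f(y|x)=\pi_1f_1(y|x)+(1-\pi_1)f_0(y|x).$$
Here $\pi_1>0$, $f_1$ is the $N(x^{\rm T}\beta^*,\sigma^2)$ density, and $f_0$ is an arbitrary density. The support $\mathcal M$ of $\beta^*$ has size $m\ge1$. We write $E,P$ for the law of $(y,x)$ and $E_n,P_n$ for the empirical law. Parameters are held fixed in these averages.

Fix $\rho\in(0,1)$ and an integer $1\le L\le n$ with $|L-n\rho|\le1$. Put $e_\beta=y-x^{\rm T}\beta$. Let $\nu_\beta$ be the $\rho$-quantile of $|e_\beta|$, and let $v_\beta=I(|e_\beta|\le\nu_\beta)$. In the sample, $\hat\nu_\beta$ is the $L$th smallest absolute residual and $\hat v_\beta$ indicates the $L$ smallest, with ties broken arbitrarily. A subscript $*$ stands for $\beta^*$.

The population loss is $G(\gamma|\beta)=E(v_\beta e_\gamma^2)$, and $\nabla$ acts on its first argument. The population and sample gradient steps are
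$$Q(\beta)=\beta+\frac2uE(v_\beta e_\beta x),\qquad Q_n(\beta)=\beta+\frac2uE_n(\hat v_\beta e_\beta x).$$
Let $H(z;K)$ keep the $K\le p$ entries of $z$ that are largest in magnitude. The iteration analysed by WLXL is
$$\beta^{(t+1)}=H(Q_n(\beta^{(t)});K),\qquad \mathcal M^{(t)}=\operatorname{supp}\beta^{(t)}.$$

We take the hypotheses and conclusions in the form used in Sections S4.5 and S4.6 of their supplement. Fix $\kappa\in(0,1)$, and put $R=\kappa\|\beta^*\|_2$ and $\mathcal B=\{\beta:\|\beta-\beta^*\|_2\le R\}$. Assume that $\beta^*$ minimizes $G(\cdot|\beta^*)$ on $\mathcal B$. The remaining conditions are as follows.

- **C1.** $\|\nabla G(\beta|\beta)-\nabla G(\beta|\beta^*)\|_2\le C_1\|\beta-\beta^*\|_2$ on $\mathcal B$.
- **C2.** $G(\cdot|\beta^*)$ is $C_2$-smooth on $\mathcal B$.
- **C3.** $G(\cdot|\beta^*)$ is $C_3$-strongly convex on $\mathcal B$, with $C_3>C_1>0$.
- **C4.** $\log p=O(n^a)$, $K=O(n^{\tau_3})$, $\min_{j\in\mathcal M}|\beta_j^*|\ge\omega_1n^{-\tau_1}$ and $\|\beta^*\|_2\le\omega_2n^{\tau_2}$. Here $\omega_1,\omega_2>0$, the exponents are nonnegative, and $2\tau_1+\tau_3<1-a$.

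Set $u=(C_2+C_3)/2$ and $\varrho=1-2(C_3-C_1)/(C_2+C_3)\in(0,1)$. The positive constants $c,C$ may change between occurrences. They depend only on $d,\sigma,\pi_1,\nu_*,C_1,C_2,C_3$, which are regarded as fixed.

**Theorem 1.** *Assume C1–C3 and $K\ge\max\{1,16(1/\varrho-1)^{-2}\}\,m$. Let $\beta^{(0)}\in\mathcal B$ be nonrandom, let $0<\sqrt K\epsilon\le R$, and put $\delta=Cp\exp\{-cn\min(\epsilon^2,1/K)\}$. For every $T$, with probability at least $1-T\delta$,*
$$\|\beta^{(t)}-\beta^*\|_2\le\max\{\varrho^{t/2}R,\ \sqrt K\epsilon\}\tag{S2.1}$$
*for all $t\le T$. The bound holds for all $t$ simultaneously with probability at least $1-N\delta$, where $N=3+2\log\{R/(\sqrt K\epsilon)\}/\log(1/\varrho)$.*

**Theorem 2.** *Assume C1–C4, with $K$ and $\beta^{(0)}$ as in Theorem 1, and let $t_0=2\log_\varrho\{\omega_1n^{-\tau_1-\tau_2}/(\kappa\omega_2)\}$. With probability tending to one, $\mathcal M\subset\mathcal M^{(t)}$ for all $t>t_0$.*

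These statements contain Theorems 4 and 5 of WLXL. Their restrictions on $K$ and $\epsilon$ imply ours, and their error bound
$$\varrho^{t/2}R+\frac{\sqrt K+C'\sqrt{m/(1-\kappa)}}{1-\sqrt\varrho}\,\epsilon$$
exceeds (S2.1).

Their failure probability per step, $O(\exp\{-cn\epsilon^2+\log p\})$, comes from exponents of order $n\epsilon^2/\nu_\beta^2$ with the thresholds treated as bounded. Our $\delta$ has this form too. Let $\bar\nu=\sup_{\mathcal B}\nu_\beta\ge\nu_*$. At $\beta=\beta^*+(R,0,\ldots,0)^{\rm T}$, Lemma 1(i) below gives
$$(1-\varrho)R\le\|Q(\beta)-\beta\|_\infty\le2d\bar\nu/u.$$
Hence $K\epsilon^2\le R^2\le C\bar\nu^2$, and $\delta\le Cp\exp(-cn\epsilon^2/\bar\nu^2)$. Theorem 2 needs neither a bound on $\bar\nu$ nor an upper limit on $t$.

## S3 Proofs

### S3.1 Proof of Theorem 1

We show that one iteration reduces an error bound $r$ to $\sqrt\varrho\,r$. Let $\mathcal W$ be the set of unit vectors with at most $2K$ nonzero entries, and put $\theta=\sqrt\varrho(1-\varrho)/16$.

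**Lemma 1.** *(i) For $\beta\in\mathcal B$, $\|Q(\beta)-\beta^*\|_2\le\varrho\|\beta-\beta^*\|_2$.*

*(ii) We have $\|H(Q_n(\beta);K)-\beta^*\|_2\le\sqrt\varrho\,r$ whenever*
$$w^{\rm T}\{Q_n(\beta)-\beta^*\}\le(\varrho+\theta)r\quad\text{for all }w\in\mathcal W.\tag{S3.2}$$

**Proof of Lemma 1.** (i) The quadratic $G(\cdot|\beta^*)$ has gradient $A(\beta-\beta^*)$, where $A=2E(v_*xx^{\rm T})$ has its eigenvalues in $[C_3,C_2]$. The claim follows from C1 and $\|I-A/u\|_{\rm op}+C_1/u\le\varrho$.

(ii) Write $z=Q_n(\beta)$ and $k=\sqrt{m/K}$. Let $S$ be the set of $K$ retained indices, $U=\mathcal M\setminus S$ and $V=S\setminus\mathcal M$. Since $|V|=K-m+|U|$ and $|U|\le m$, we have $|U|\le k^2|V|$. Entries of $z$ on $U$ are no larger in magnitude than those on $V$, so $\|z_U\|_2\le k\|z_V\|_2=k\|(z-\beta^*)_V\|_2$. Therefore
$$\|H(z;K)-\beta^*\|_2=\|(z-\beta^*)_{S\cup\mathcal M}-z_U\|_2\le(1+k)(\varrho+\theta)r.$$
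The condition on $K$ gives $k\le1$ and $\varrho(1+k)^2\le\varrho(1+3k)\le1-(1-\varrho)/4$. Thus $(1+k)\varrho\le\sqrt\varrho-2\theta$, while $(1+k)\theta\le2\theta$. ■

It remains to verify (S3.2). Because of the Gaussian component, the density of $|e_*|$ given $x$ is at least a constant $c_0\in(0,1)$ on $[0,\nu_*+1]$. Hence $E(v_*|x)\ge c_0\nu_*$, and C2 yields
$$E(x^{\rm T}w)^2\le\lambda\|w\|_2^2\ \text{ for all }w,\qquad\lambda=C_2/(2c_0\nu_*).\tag{S3.3}$$

Fix $r>0$ and a constant $c_1\le c_0/4$, to be taken sufficiently small. The constants $C$ below do not depend on $c_1$. Put
$$B=\nu_*+1+\frac{4\sqrt\lambda\,r}{c_0},\qquad\alpha=\frac{c_1\min(r,1)}{\sqrt K},\qquad\text{so that}\quad B\sqrt K\alpha\le Cc_1r.\tag{S3.4}$$
Markov's inequality gives
$$P(|e_\beta|\le B)\ge P(|e_*|\le\nu_*+1)-\frac{c_0\,E|x^{\rm T}(\beta-\beta^*)|}{4\sqrt\lambda\,r},\tag{S3.5}$$
and the same holds for $P_n,E_n$. By (S3.3),
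$$P(|e_\beta|\le B)\ge\rho+c_0/2\quad\text{and}\quad\nu_\beta\le B\qquad\text{if }\|\beta-\beta^*\|_2\le2r.\tag{S3.6}$$

Call an event *likely* if it fails with probability at most $Cp\exp(-n\alpha^2/2)$. We may assume $n\alpha^2\ge\log(3p)$, since otherwise every event is likely. In particular, $|L/n-\rho|\le1/n\le\alpha$. By Hoeffding (1963), a fixed function with $|g|\le b$ satisfies $|E_ng-Eg|\le b\alpha$ except with probability $2\exp(-n\alpha^2/2)$.

**Lemma 2.** *For nonrandom $\beta$ with $\|\beta-\beta^*\|_2\le r\le R$, the event (S3.2) is likely.*

**Proof of Lemma 2.** Apply Hoeffding's inequality to $I(|e_\beta|\le B)$, to $v_\beta$, and to the $p$ entries of $v_\beta e_\beta x$. By (S3.6), the first application gives $P_n(|e_\beta|\le B)\ge L/n$, so $\hat\nu_\beta\le B$. The sets selected by $\hat v_\beta$ and $v_\beta$ are nested, so $E_n|\hat v_\beta-v_\beta|=|L/n-E_nv_\beta|\le2\alpha$. Hence
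$$\|Q_n(\beta)-Q(\beta)\|_\infty\le\frac2u(2dB\alpha+dB\alpha).$$
For $w\in\mathcal W$ we have $\|w\|_1\le\sqrt{2K}$, so (S3.4) gives $w^{\rm T}\{Q_n(\beta)-Q(\beta)\}\le Cc_1r\le\theta r$. Now apply Lemma 1(i). ■

The later iterates depend on the sample. For them we use the following bound.

**Lemma 3.** *Let $\psi(e,z)$ be measurable and $\Lambda$-Lipschitz in $z\in\mathbb R^4$, with $\psi(e,0)=0$. For $\xi=(\gamma,\gamma',s,s')\in\mathbb R^{2p+2}$, put $z_\xi(x)=(x^{\rm T}\gamma,x^{\rm T}\gamma',s,s')$ and $\psi_\xi=\psi(e_*,z_\xi(x))$. For fixed $\ell>0$, it is likely that*
$$\sup_{\|\xi\|_1\le\ell}(E_n\psi_\xi-E\psi_\xi)\le7d\Lambda\ell\alpha.$$

**Proof of Lemma 3.** Let $\eta_i,\eta_{ij}$ be independent random signs, and let $\mathbb E$ average over the signs and the sample. We have $|\psi_\xi|\le d\Lambda\ell$. The Rademacher bound (Mohri et al., 2018, Theorem 3.3) therefore shows that, except with probability $\exp(-n\alpha^2/2)$, the supremum is at most
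$$d\Lambda\ell\alpha+\frac2n\,\mathbb E\sup_\xi\sum_i\eta_i\psi_\xi(y_i,x_i).$$
The contraction inequality (Maurer, 2016, Corollary 4) states that composing vector-valued functions with $\Lambda$-Lipschitz maps increases their Rademacher average by a factor of at most $\sqrt2\Lambda$. It gives the first inequality in
$$\mathbb E\sup_\xi\sum_i\eta_i\psi_\xi(y_i,x_i)\le\sqrt2\Lambda\,\mathbb E\sup_\xi\sum_{i}\sum_{j\le4}\eta_{ij}z_\xi(x_i)_j\le\sqrt2\Lambda\ell d\sqrt{2n\log(4p+4)}.$$
For the second, the double sum is linear in $\xi$. Its supremum is $\ell$ times the largest absolute value of $2p+2$ sign sums, each sub-Gaussian with variance proxy $nd^2$. Finally, $\log(4p+4)\le2\log(3p)\le2n\alpha^2$ and $1+4\sqrt2<7$. ■

**Lemma 4.** *If $r\le\sqrt\varrho R$, it is likely that (S3.2) holds simultaneously for all $\beta$ with $\|\beta\|_0\le K$ and $\|\beta-\beta^*\|_2\le r$.*

**Proof of Lemma 4.** Let $h=h_0r$, where $h_0=\min\{1,\varrho^{-1/2}-1,u\theta/(4\lambda)\}$. For such a $\beta$ and for $w\in\mathcal W$, put $\beta'=\beta+hw$. Then $\beta'\in\mathcal B$, and $\nu_{\beta'}\le B$ by (S3.6). None of the likely events used below depends on $\beta$ or $w$.

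We first locate the sample threshold. Apply Hoeffding's inequality to $I(|e_*|\le s)$ at $s=\nu_*+1$ and at $s=\nu_*\pm\min(r,1)$. Since $\|\beta-\beta^*\|_1\le\sqrt{2K}r$, Lemma 3 with $\psi=|z_1|$ gives
$$E_n|x^{\rm T}(\beta-\beta^*)|\le\sqrt\lambda\,r+Cc_1r\le2\sqrt\lambda\,r.$$
The sample version of (S3.5) yields $P_n(|e_\beta|\le B)\ge\rho+c_0/2-\alpha\ge L/n$, so $\hat\nu_\beta\le B$. As $c_0\min(r,1)\ge4\alpha$, the other two values of $s$ give $|\hat\nu_*-\nu_*|\le r$. Changing the coefficient vector by $\Delta$ moves every residual, and hence every quantile, by at most $d\|\Delta\|_1$. Thus
$$\xi=(\beta-\beta^*,\ hw,\ \hat\nu_\beta-\nu_*,\ \nu_{\beta'}-\nu_*)\quad\text{satisfies}\quad\|\xi\|_1\le\ell:=9d\sqrt K\,r.$$

Next we compare the two gradients. Write $e=e_\beta$, $b=hx^{\rm T}w$, $e'=e_{\beta'}=e-b$ and $D=\nu_{\beta'}^2-\hat\nu_\beta^2$, and define
$$\psi=(\nu_{\beta'}^2-e'^2)_+-(\hat\nu_\beta^2-e^2)_++\min(b^2,3B|b|).$$
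Then
$$\hat v_\beta\,(2eb+D)\ \le\ \psi\ \le\ v_{\beta'}(2e'b+D)+2b^2,\tag{S3.7}$$
where the left inequality holds at every observation and the right one at every $(y,x)$.

For the right inequality, the first hinge equals $v_{\beta'}(\nu_{\beta'}^2-e'^2)$, the second is at least $v_{\beta'}(\hat\nu_\beta^2-e^2)$, and $e^2-e'^2=2e'b+b^2$. For the left inequality, if $\hat v_\beta=0$ then the second hinge vanishes and $\psi\ge0$. If $\hat v_\beta=1$, then $|e|\le\hat\nu_\beta\le B$ and
$$\psi-D=e^2-\min(e'^2,\nu_{\beta'}^2)+\min(b^2,3B|b|).$$
When $|b|\le3B$, this is at least $e^2-e'^2+b^2=2eb$. Otherwise it is at least $3B|b|-B^2\ge2B|b|\ge2eb$.

Last, we average (S3.7). Regard $\psi$ as a function of $e_*$ and $z_\xi(x)$, with both thresholds clipped to $[0,B]$. The clipping does not affect the values in use. This function vanishes at $z=0$. It is $CB$-Lipschitz in $z$, because $(s^2-e^2)_+$ is $2B$-Lipschitz in each of $s\in[0,B]$ and $e\in\mathbb R$, and the last term of $\psi$ is $6B$-Lipschitz in $b$. Lemma 3 gives $E_n\psi\le E\psi+CB\ell\alpha$.

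The terms containing $D$ contribute at most $|L/n-\rho|\,|D|\le2B\ell\alpha$. By (S3.3) and (S3.4),
$$2E_n(\hat v_\beta eb)\le2E(v_{\beta'}e'b)+2\lambda h^2+Cc_1r^2.$$
Divide by $uh$ and add $w^{\rm T}(\beta-\beta^*)=w^{\rm T}(\beta'-\beta^*)-h$ to obtain
$$w^{\rm T}\{Q_n(\beta)-\beta^*\}\le w^{\rm T}\{Q(\beta')-\beta^*\}-h+\frac{2\lambda h_0+Cc_1/h_0}{u}\,r.$$
By Lemma 1(i), the first two terms on the right total at most $\varrho(r+h)-h\le\varrho r$. The last is at most $\theta r$ when $c_1$ is small. ■

**Proof of Theorem 1.** Put $r_t=\max\{\varrho^{t/2}R,\sqrt{\varrho K}\,\epsilon\}$. Then $r_0=R$, $\sqrt\varrho\,r_t\le r_{t+1}$, and $r_t\le\sqrt\varrho R$ for $t\ge1$. Apply Lemma 2 to $\beta^{(0)}$ with $r=r_0$, and Lemma 4 with $r=r_1,\ldots,r_{T-1}$. Each application fails with probability at most $\delta$, since $\alpha^2\ge c_1^2\varrho\min(\epsilon^2,1/K)$.

The iterates are $K$-sparse for $t\ge1$. If no application fails, Lemma 1(ii) therefore gives $\|\beta^{(t)}-\beta^*\|_2\le r_t$ successively for $t\le T$, which implies (S2.1). The sequence $(r_t)$ takes at most $N$ distinct values, so $N$ applications cover all $t$. ■

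The same proof allows a $K$-sparse initial value computed from the sample, provided it lies within $r_1=\sqrt\varrho R$ of $\beta^*$. In that case Lemma 4 also covers the first step.

### S3.2 Proof of Theorem 2

Apply Theorem 1 with $\sqrt K\epsilon=\kappa\omega_1n^{-\tau_1}\le R$. By C4, $N=O(\log n)$, and $n\min(\epsilon^2,1/K)$ is at least of order $n^{1-2\tau_1-\tau_3}$. This exponent exceeds $a$, so $N\delta\to0$.

For $t>t_0$, both terms in (S2.1) are smaller than $\omega_1n^{-\tau_1}\le\min_{j\in\mathcal M}|\beta_j^*|$. Hence, with probability tending to one, $\beta_j^{(t)}\ne0$ for all $j\in\mathcal M$ and all $t>t_0$. ■
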